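# Beyond Double Robustness in Group-Clustered Conformal Inference: A Surrogate-Chained Approach

Claude

*Autonomous unpublished manuscript*

## Abstract

Gao, Gilbert and Han (2025) bound the group-conditional undercoverage of surrogate-assisted clustered conformal inference by a clustering term, a sampling term, and products of two nuisance errors. In their bound, the surrogates contribute an extra bias term. We show that they can instead contribute an extra small factor. Our procedure, surrogate-chained calibration, uses a model of the dependence between covariates and surrogates, which can be trained without primary outcomes. Its guarantee is never worse than the earlier one, up to constants. When the covariates affect the score only through the surrogates, its bias is a product of three errors, and with a Markov sequence of $L$ surrogates it is a product of $L+2$ errors. A matching lower bound shows that the dependence on these errors is optimal. Finally, with no surrogacy condition, we locate the Hölder smoothness threshold for root-$n$ coverage error. Surrogates can lower this threshold, and so can improve the rate of calibration as well as its variance.

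## 1. Introduction

A prediction set used in a clinical decision should cover the outcome at the stated level in every protected group. This is difficult when some groups are small and outcomes are observed only in a source population that differs from the target population. Gao et al. (2025) address both difficulties with Surrogate-Assisted Group-Clustered Conformal Inference (SAGCCI). They pool similar groups and calibrate each cluster with an influence function that involves surrogates, such as early antibody titers.

Their main result, Theorem 4.6, states that with probability $1-\delta$ the coverage in a group falls below its nominal level by at most

$$
\epsilon+C\sqrt{\ell/n}+Ca(b+c),\qquad \ell=1+\log(1/\delta). \tag{1}
$$

Here $\epsilon$ measures heterogeneity within the cluster and $n$ is the calibration sample size. The quantities $a$, $b$ and $c$ are the errors of the propensity model, the outcome model without surrogates, and the outcome model with surrogates. If these errors are comparable, a root-$n$ bound requires each to be $O(n^{-1/4})$.

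For black-box estimation of a mean with missing outcomes, a product of two errors is unavoidable. The surrogate problem has more structure, however. Bias that passes through a surrogate follows three links: from data origin to covariates, from covariates to surrogate, and from surrogate to outcome. We construct an estimator for which this bias survives only to the extent that all three links are modeled incorrectly.

**Our contributions** We prove three results.

1. **A higher-order guarantee.** With one surrogate vector, $a(b+c)$ can be replaced by $a(\gamma+tc)$. Here $t$ is the error of a model for the middle link, and $\gamma\le c$ measures the outcome-model error that bypasses the surrogate. Theorem 1 proves this and its extension to $L$ surrogates. A variant also removes $\epsilon$.
2. **Optimality.** Theorem 2 gives a matching lower bound around any regular reference law.
3. **A smoothness threshold.** Theorem 3 determines, apart from the boundary case, when root-$n$ calibration is possible over Hölder classes in the model of Gao et al. The threshold involves a sum of three smoothness indices, where the classical one involves two.

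## 2. Related work in surrogates and bias correction

Prentice (1989) formalized surrogacy through conditional independence, and Athey et al. (2019) used such a condition for identification. Kallus & Mao (2024) and Gao et al. (2025) use surrogates to reduce asymptotic variance. We require no surrogacy condition for validity. Departures from one enter only the size of the bias.

Clustered calibration is due to Ding et al. (2023). Doubly robust calibration under unknown covariate shift was developed by Qiu et al. (2023) and Yang et al. (2024), whose remainders are products of two errors. Pournaderi (2026) gives limit theory for weighted conformal prediction with known or parametrically estimated weights.

Balakrishnan et al. (2023) and Jin & Syrgkanis (2024) show that second-order remainders are optimal when only the errors of the learners are known. We use their formulation of optimality. Refinements for black-box learners include Gu et al. (2026) and Liu et al. (2026). Multiply robust estimators for longitudinal data involve many models, but their remainders are sums of pairwise products (Rotnitzky et al., 2017).

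The closest technique is the higher-order influence function method of Robins et al. (2008, 2017) and its empirical version (Liu et al., 2017). That method must approximate the identity operator, which has no kernel, and so it leaves a truncation bias of second order. Our starting point is that bias passing through a surrogate involves a conditional expectation between *different* variables, and this operator can have a bounded kernel.

Our update is a form of repeated residual smoothing, as in twicing (Newey et al., 2004). The estimator in Theorem 3 is of the empirical higher-order type, and our lower bounds extend the random-sign method of Robins et al. (2009). The contributions here are the chained kernels, the many-factor bias bounds, and their converses.

## 3. Preliminaries

### 3.1. Notations

Let $X$, $S$, $Y$ and $Z$ denote the covariates, surrogates, primary outcome and protected group. Put $W=(X,S)$. The covariates may include $Z$. A score $R=R(W,Y)$ and a threshold $r$ define the prediction set $\{y:R(W,y)\le r\}$.

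The score, the clusters and all black-box learners are fitted on independent training data, on which we condition. Fix a cluster, and let $P$ and $Q$ be its source and target laws. The calibration data are $n_1$ independent source observations and $n_0$ independent target observations, with $Y$ missing from the latter. Put $n=\min(n_0,n_1)$.

Norms and inner products are those of $L^2(P)$, and $\nu f=\int f\,d\nu$ for a measure $\nu$. We fix a constant $\Lambda\ge2$. Define

$$
\tilde m_r(W)=P(R\le r\mid W),\qquad m_r(X)=P(R\le r\mid X).
$$

### 3.2. Group-conditional coverage

The coverage of threshold $r$ is $F(r)=Q(R\le r)$ in the cluster and $F_z(r)=Q(R\le r\mid Z=z)$ in group $z$. Let $\epsilon$ be the largest Kolmogorov–Smirnov distance between two of the $F_z$ in the cluster. Since $F$ is a mixture of them,

$$
\sup_r|F_z(r)-F(r)|\le\epsilon. \tag{2}
$$

## 4. Surrogate-chained calibration

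### 4.1. Assumptions

**Assumption 1.** The conditional law of $(S,Y)$ given $X$ is the same under $P$ and $Q$. The ratio $\omega=dQ_X/dP_X$ takes values in $[1/\Lambda,\Lambda]$.

This is the two-sample form of Assumptions 4.1 and 4.2 of Gao et al. (2025), applied within the cluster.

Set $V_0=X$, and choose states $V_1,\dots,V_L$ that are functions of $W$. The basic case is $L=1$ and $V_1=S$. With repeated measurements, $V_l$ may be the surrogate at visit $l$.

**Assumption 2.** Under $P$, the sequence $V_0,\dots,V_L$ is a Markov chain.

Assumption 2 holds automatically when $L=1$. It places no restriction on $Y$.

### 4.2. Learners and their errors

Let $\hat\omega$, $\hat m_r$ and $g_r$ estimate $\omega$, $m_r$ and $\tilde m_r$. Put $\Delta_r=\tilde m_r-g_r$ and

$$
a=\|\hat\omega-\omega\|,\qquad b=\sup_r\|\hat m_r-m_r\|,\qquad c=\sup_r\|\Delta_r\|.
$$

We add one learner $\hat k_l(v_{l-1},v_l)$ for each link of the chain. Its ideal value is the density $k_l$ of $(V_{l-1},V_l)$ with respect to the product of its marginals. It can be fitted without outcomes, for example by classifying observed pairs against shuffled pairs.

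Write $E_l=E_P(\,\cdot\mid V_l)$ and define

$$
t_l=\sup_{\|f(V_l)\|\le1}\Big\|E_{l-1}f(V_l)-\int\hat k_l(V_{l-1},v)f(v)\,P_{V_l}(dv)\Big\|,
$$

$$
\gamma_l=\sup_r\|E_{l-1}(I-E_l)\Delta_r\|.
$$

The definition of $t_l$ does not require $k_l$ to exist. If it does, then $t_l\le\|\hat k_l-k_l\|_{L^2(P\otimes P)}$.

The *bypass error* $\gamma_l$ measures the part of the outcome-model error that is visible from $V_{l-1}$ but does not pass through $V_l$. It is always at most $c$. For $L=1$, it is at most the largest distance from $\Delta_r$ to the functions of $S$. It can therefore be small when the direct effect of $X$ is well modeled, even if the effect of $S$ is not.

We say that *sufficiency* holds if $\tilde m_r$ and $g_r$ depend only on $V_L$. This is the case if $Y\perp W\mid V_L$ and the score and learner use only $V_L$ as predictor. Under sufficiency and Assumption 2, every $\gamma_l$ is zero.

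### 4.3. Estimating equation

Let $\kappa_1,\dots,\kappa_J$ be kernels on pairs $(w,w')$, and define

$$
A_jf(w)=\int\kappa_j(w,w')f(w')\,P(dw').
$$

The *chain kernels* are the choice $J=L$ and $\kappa_l(w,w')=\hat k_l(v_{l-1},v_l')$.

Take disjoint source folds $\mathcal I_0,\dots,\mathcal I_J$ and a target fold $\mathcal T$, each of size $n'$. Start from $g^{(J)}=g_r$, and for $j=J,\dots,1$ set

$$
g^{(j-1)}(w)=g^{(j)}(w)+\frac1{n'}\sum_{i\in\mathcal I_j}\kappa_j(w,W_i)\{\mathbf 1(R_i\le r)-g^{(j)}(W_i)\}. \tag{3}
$$

Then estimate $F(r)$ by

$$
\hat F(r)=\frac1{n'}\sum_{i\in\mathcal T}g^{(0)}(W_i)+\frac1{n'}\sum_{i\in\mathcal I_0}\hat\omega(X_i)\{\mathbf 1(R_i\le r)-g^{(0)}(W_i)\}. \tag{4}
$$

The updates need not bring $g_r$ closer to $\tilde m_r$. Their purpose is to reduce the conditional mean of its error given $X$.

We use two regularity conditions.

**(B1)** $|\hat\omega|$, $|\hat m_r|$ and $|g_r|$ are at most $\Lambda$.

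**(B2)** $|\kappa_j|\le\Lambda n'$, and for every $w$ each of the following is at most $\Lambda$:

$$
\int|\kappa_j(w,w')|P(dw'),\qquad \int|\kappa_j(w',w)|P(dw'),\qquad \int|\kappa_j(w',w)|Q(dw').
$$

Any kernel bounded by $\Lambda$ satisfies (B2). No monotonicity in $r$ is required.

**Proposition 1.** *Suppose (B1) and (B2) hold, and $P$ and $Q$ share the conditional law of $R$ given $W$. Then, for every $r$,*

$$
\mathbb E\hat F(r)-F(r)=(\hat\omega P-Q)\big[(I-A_1)\cdots(I-A_J)\Delta_r\big],\qquad \operatorname{var}\hat F(r)\le C/n',
$$

*where $C$ depends only on $\Lambda$ and $J$.*

Each update thus inserts one operator into the bias, at the cost of a constant factor in the variance.

### 4.4. Implementation

**Algorithm 1** Surrogate-chained calibration

1. *Preparation.* Let $B$ be the smallest odd integer with $B\ge8\ell$, and put $n'=\lfloor n/\{(J+3)B\}\rfloor$. If $n'=0$, return $+\infty$. Otherwise form $B$ disjoint batches, each with $J+3$ source folds and one target fold of size $n'$.
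2. *Estimation.* In each batch, compute (4) using $J+1$ source folds and the target fold. Take $\lceil\sqrt{n'}\rceil$ scores from another source fold as a grid. The remaining fold is used only in Theorem 3.
3. *Calibration.* In each batch, select the smallest grid point with $\hat F(r)\ge1-\alpha$, or $+\infty$ if there is none.
4. *Prediction.* Let $\hat r$ be the median of the $B$ selections. Output $\{y:R(W,y)\le\hat r\}$.

### 4.5. Theoretical properties

Define

$$
\Gamma=\gamma_1+t_1\gamma_2+\cdots+t_1\cdots t_{L-1}\gamma_L+t_1\cdots t_L\,c .
$$

For $L=1$ this is $\gamma_1+t_1c$.

**Theorem 1.** *Suppose Assumptions 1 and 2, (B1) and (B2) hold, and run Algorithm 1 with the chain kernels. With probability at least $1-\delta$, all groups $z$ in the cluster satisfy*

$$
F_z(\hat r)\ge1-\alpha-\epsilon-C\sqrt{\ell/n}-a\Gamma,
$$

*where $C$ depends only on $\Lambda$ and $L$. If $F$ is continuous, the same slack bounds $|F_z(\hat r)-(1-\alpha)|$. Without Assumption 2, these statements hold with $(1+\Lambda)^Lc$ in place of $\Gamma$.*

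The theorem improves (1) in three respects.

1. **It is never worse, up to constants.** We have $\Gamma\le Cc$ however poor the kernels are. The term $ab$ and the monotonicity condition of Gao et al. are removed, and overcoverage is also controlled. Appendix A.5 translates between the two sets of notation.
2. **The bias has higher order.** Under sufficiency, the bias bound is $a\,t_1\cdots t_L\,c$. Errors of order $n^{-1/(2L+4)}$ then suffice for a root-$n$ bound. For one surrogate vector, this is $n^{-1/6}$ in place of $n^{-1/4}$.
3. **One correct model is enough.** Under sufficiency, the bias vanishes if any one of the $L+2$ learners is exact.

A group with many unlabeled observations can also avoid the clustering term. Put $Q_z=Q(\,\cdot\mid Z=z)$. Define $\Gamma_z$ like $\Gamma$, but take the outer norms in $t_1$ and $\gamma_1$ in $L^2(Q_z)$.

**Corollary 1.** *Suppose in addition that $Z$ is a component of $X$, that $|\hat k_l|\le\Lambda$, and that $1/\Lambda\le dF_z/dP_R\le\Lambda$. Run Algorithm 1 with $\hat\omega=0$, the pooled source sample, and the $N_z$ target observations of group $z$. With probability at least $1-\delta$,*

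$$
F_z(\hat r)\ge1-\alpha-C\sqrt{\ell/\min(n_1,N_z)}-\Gamma_z .
$$

*The bound is two-sided if $F_z$ is continuous.*

Under sufficiency, a product of learning errors thus replaces $\epsilon$, even if the score distributions of the groups remain far apart.

We next show that the statistical terms in Theorem 1 are sharp. The lower bounds concern a single group, with $R=Y$ and $n_0=n_1=n$.

Call a pair $(P^\circ,Q^\circ)$ satisfying Assumptions 1 and 2 a *regular reference law* if:

- $W=(V_0,\dots,V_L)$, each $V_l$ is atomless, and $F^\circ$ is continuous;
- $\omega^\circ$, the kernels $k_l^\circ$, and the conditional density of $R$ given $W$ with respect to $F^\circ$ take values in $[2/\Lambda,\Lambda/2]$.

**Theorem 2.** *Let the learners equal the corresponding functions of a regular reference law. Fix budgets $a,b,c,t_l,\gamma_l\in(0,1]$ with $\gamma_l\le c$ and $b,c\ge n^{-1/2}$. The choice $\gamma_1=\dots=\gamma_L=0$ is also allowed. Let $\mathcal P$ contain all pairs $(P,Q)$ that satisfy Assumptions 1 and 2, have continuous $F$, and have errors within these budgets. Then every threshold rule $\hat r$ satisfies*

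$$
\sup_{\mathcal P}\ \Pr\Big(|F(\hat r)-(1-\alpha)|\ge c_1\big\{n^{-1/2}+a\min(b,\Gamma)\big\}\Big)\ge\frac13,
$$

*where $c_1>0$ depends only on $\alpha$, $\Lambda$ and $L$.*

Theorem 1 attains the term $a\Gamma$. Algorithm 1 with $J=0$ and $g_r=\hat m_r$ attains $ab$, by Proposition 1. Choosing between them according to the budgets shows that the minimax rate over $\mathcal P$ is $n^{-1/2}+a\min(b,\Gamma)$.

Theorem 2 also shows that the additional learner is needed. Take $L=1$, a reference law under which $X$, $S$ and $R$ are independent, $t_1=1$ and $\gamma_1=0$. The alternatives in the proof then satisfy sufficiency. Hence no method given only the three learners of SAGCCI can improve on $a\min(b,c)$, even under sufficiency.

Our last result uses neither black-box rates nor sufficiency. The $\beta$-Hölder norm is the largest of the sup norms of the derivatives of order below $\beta$ and the Hölder constants of the highest such derivatives. Let $\mathcal H$ contain all pairs satisfying Assumption 1, with $X\in[0,1]^d$, $S\in[0,1]^{d'}$ and continuous $F$, such that:

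- the source density of $X$ and the conditional density $p(s\mid x)$ take values in $[1/\Lambda,\Lambda]$;
- $\omega$ has $\beta_0$-Hölder norm at most $\Lambda$;
- $x\mapsto p(s\mid x)$ has $\beta_1$-Hölder norm at most $\Lambda$ for every $s$;
- $(x,s)\mapsto\tilde m_r(x,s)$ has $\beta_2$-Hölder norm at most $\Lambda$ for every $r$.

For $\beta_0,\beta_1,\beta_2>0$, put

$$
\sigma=\frac{\beta_0}{d}+\min\Big\{\frac{\beta_2}{d},\ \frac{\beta_1}{d}+\frac{\beta_2}{d+d'}\Big\},\qquad 
\sigma_0=\frac{\beta_0+\min(\beta_1,\beta_2)}{d}.
$$

**Theorem 3.** *The constants below depend only on $\alpha$ and the parameters of $\mathcal H$.*

*(a) If $\sigma>1/2$, then Algorithm 1 with the kernels of Appendix A.4 satisfies $|F(\hat r)-(1-\alpha)|\le C\sqrt{\ell/n}$ with probability at least $1-\delta$, for every pair in $\mathcal H$.*

*(b) If $\sigma<1/2$, then for all large $n$ every threshold rule satisfies*

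$$
\sup_{\mathcal H}\ \Pr\big(|F(\hat r)-(1-\alpha)|\ge c_1n^{-2\sigma/(1+2\sigma)}\big)\ge1/3 .
$$

*(c) For rules that ignore $S$, statement (b) holds with $\sigma_0$ in place of $\sigma$.*

By (2), part (a) gives the slack $\epsilon+C\sqrt{\ell/n}$ in every group. The threshold $\sigma_0=1/2$ is that of Robins et al. (2009, 2017), since $m_r$ has smoothness $\min(\beta_1,\beta_2)$. Whenever $\beta_1<\beta_2$ we have $\sigma>\sigma_0$, so observing the surrogates strictly enlarges the root-$n$ region.

## 5. An analytic example

Take $d=d'=8$ and $(\beta_0,\beta_1,\beta_2)=(2,1,3)$, so that $\sigma=9/16$ and $\sigma_0=3/8$. The usual nonparametric rates are $a\asymp n^{-1/6}$, $b\asymp n^{-1/10}$ and $c\asymp n^{-3/22}$. The table lists the resulting coverage errors, omitting $\epsilon$.

| Method | Order of coverage error |
|---|---|
| SAGCCI, bound (1) | $n^{-4/15}$ |
| First-order bound $a\min(b,c)$ | $n^{-10/33}$ |
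| Any rule that ignores the surrogates | at least $n^{-3/7}$ in the worst case |
| Surrogate-chained calibration, Theorem 3(a) | $n^{-1/2}$ |

## 6. Discussion

Surrogates can raise the order of the bias in group-conditional calibration, and under smoothness alone they can make a root-$n$ guarantee possible where it otherwise is not.

Several questions remain. The folds and batches in Algorithm 1 cost constant factors, and we do not claim that it attains the semiparametric variance bound of Gao et al. (2025). We have not evaluated it on data. The tuning in Theorem 3 uses the smoothness indices, and the exact rate for $\sigma\le1/2$ is not determined here. Our lower bounds concern thresholds of a fixed score and do not address the clustering term.

## References

Athey, S., Chetty, R., Imbens, G. W., and Kang, H. The surrogate index. NBER working paper, 2019.

Balakrishnan, S., Kennedy, E. H., and Wasserman, L. The fundamental limits of structure-agnostic functional estimation. arXiv:2305.04116, 2023.

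Ding, T., Angelopoulos, A., Bates, S., Jordan, M., and Tibshirani, R. J. Class-conditional conformal prediction with many classes. *NeurIPS*, 2023.

Gao, C., Gilbert, P. B., and Han, L. Bridging fairness and efficiency in conformal inference: A surrogate-assisted group-clustered approach. *ICML*, PMLR 267, 2025.

Gu, Y., Yin, Q., Cai, T., and Fan, J. Optimally taming biases in black-box models for efficient semiparametric estimation. arXiv:2606.06368, 2026.

Jin, J. and Syrgkanis, V. Structure-agnostic optimality of doubly robust learning for treatment effect estimation. arXiv preprint, 2024.

Kallus, N. and Mao, X. On the role of surrogates in the efficient estimation of treatment effects with limited outcome data. *JRSS B*, 2024.

Liu, L., Mukherjee, R., Newey, W. K., and Robins, J. M. Semiparametric efficient empirical higher order influence function estimators. arXiv preprint, 2017.

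Liu, L., Mukherjee, R., and Robins, J. M. On the asymptotic inadmissibility of double machine learning estimators under structure-agnostic models. arXiv:2606.22391, 2026.

Newey, W. K., Hsieh, F., and Robins, J. M. Twicing kernels and a small bias property of semiparametric estimators. *Econometrica*, 2004.

Pournaderi, M. Weighted conformal prediction under covariate shift: process limits, estimated weights and efficiency. arXiv:2611.20052, 2026.

Prentice, R. L. Surrogate endpoints in clinical trials: definition and operational criteria. *Statistics in Medicine*, 1989.

Qiu, H., Dobriban, E., and Tchetgen Tchetgen, E. Prediction sets adaptive to unknown covariate shift. *JRSS B*, 2023.

Robins, J., Li, L., Tchetgen Tchetgen, E., and van der Vaart, A. Higher order influence functions and minimax estimation of nonlinear functionals. arXiv:0805.3040, 2008.

Robins, J., Tchetgen Tchetgen, E., Li, L., and van der Vaart, A. Semiparametric minimax rates. *Electronic Journal of Statistics*, 2009.

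Robins, J., Li, L., Mukherjee, R., Tchetgen Tchetgen, E., and van der Vaart, A. Minimax estimation of a functional on a structured high-dimensional model. *Annals of Statistics*, 2017. Preprint arXiv:1512.02174.

Rotnitzky, A., Robins, J., and Babino, L. On the multiply robust estimation of the mean of the g-functional. arXiv preprint, 2017.

Yang, Y., Kuchibhotla, A. K., and Tchetgen Tchetgen, E. Doubly robust calibration of prediction sets under covariate shift. *JRSS B*, 2024.

## A. Proofs

### A.1. Proof of Proposition 1

Fix $r$ and drop it from the notation. Write (3) as

$$
g^{(j-1)}=g^{(j)}+A_j(\tilde m-g^{(j)})+\xi_j,
$$

where $\xi_j(w)$ is a centered average given the folds used earlier.

Let $M_j=\sup_w\mathbb E\,g^{(j)}(w)^2$. By (B2),

$$
\mathbb E\,\xi_j(w)^2\le\frac1{n'}\int\kappa_j(w,w')^2\,\mathbb E(1+|g^{(j)}(w')|)^2\,P(dw')\le2\Lambda^2(1+M_j).
$$

The Cauchy–Schwarz inequality gives the same bound for $\mathbb E\{A_j(\tilde m-g^{(j)})(w)\}^2$. Since $M_J\le\Lambda^2$, induction gives $M_j\le C$ for all $j$. In particular,

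$$
\mathbb E\operatorname{var}(\hat F\mid g^{(0)})\le C/n'.
$$

Define signed measures by $\nu_0=\hat\omega P-Q$ and $\nu_jf=\nu_{j-1}(I-A_j)f$. From (4),

$$
\mathbb E(\hat F\mid g^{(0)})-F=\nu_0(\tilde m-g^{(0)}).
$$

Iterating $\tilde m-g^{(j-1)}=(I-A_j)(\tilde m-g^{(j)})-\xi_j$ gives

$$
\nu_0(\tilde m-g^{(0)})=\nu_J\Delta-\sum_{j=1}^J\nu_{j-1}\xi_j .
$$

Taking expectations proves the bias formula.

For the remaining variance, put $\varphi_j(w')=\int\kappa_j(w,w')\,\nu_{j-1}(dw)$. Then

$$
\nu_j=(\hat\omega-\varphi_1-\dots-\varphi_j)P-Q,
$$

so (B2) and induction give $\|\varphi_j\|_\infty\le C$. The variable $\nu_{j-1}\xi_j$ is the conditionally centered average of $\varphi_j(W_i)\{\mathbf 1(R_i\le r)-g^{(j)}(W_i)\}$ over $\mathcal I_j$. Its second moment is at most $C(1+M_j)/n'$. Summing over $j$ completes the proof. ∎

### A.2. Proof of Theorem 1 and Corollary 1

We first convert pointwise moment bounds into a coverage bound.

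**Lemma A.1.** *Suppose $|\mathbb E\hat F(r)-F(r)|\le b_*$ and $\operatorname{var}\hat F(r)\le C_0/n'$ for all $r$. Let the grid consist of $\lceil\sqrt{n'}\rceil$ independent draws, independent of $\hat F$, from a law whose density with respect to $F$ lies in $[1/\Lambda,\Lambda]$. With probability at least $7/8$, the selection $r^*$ in step 3 satisfies*

$$
F(r^*)\ge1-\alpha-b_*-C/\sqrt{n'}.
$$

*If $F$ is continuous, the bound is two-sided. The constant $C$ depends only on $C_0$ and $\Lambda$.*

*Proof.* Put $\eta=1/\sqrt{n'}$, so the grid has at most $2/\eta$ points. For $T\ge1$ and $j\ge0$, consider the interval

$$
I_j=\{r:\ 2^jT\eta<1-\alpha-b_*-F(r)\le2^{j+1}T\eta\}.
$$

After its smallest point, if any, is removed, $I_j$ has $F$-measure at most $2^jT\eta$. The expected number of distinct grid points in $I_j$ is therefore at most $1+2\Lambda2^jT$.

At each such point, Chebyshev's inequality bounds the probability of $\hat F\ge1-\alpha$ by $C_0/(4^jT^2)$. Summing over $j$ gives

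$$
\Pr\{F(r^*)<1-\alpha-b_*-T\eta\}\le C/T.
$$

Now let $F$ be continuous. We may assume $1-\alpha+b_*+2T\eta<1$, since otherwise the upper bound is trivial. Except with probability $e^{-T/\Lambda}$, some grid point satisfies

$$
T\eta\le F(r)-(1-\alpha)-b_*\le2T\eta .
$$

At the first such point, $\hat F\ge1-\alpha$ except with probability $C_0/T^2$. In that case $r^*$ is no larger than this point. Taking $T$ large proves the lemma. ∎

Suppose each batch meets a given coverage bound with probability at least $3/4$. By Hoeffding's inequality, more than half of the batches meet it, except with probability $e^{-B/8}\le\delta$. Since $F$ is monotone, the median then meets it too. We call this the *median argument*. Note that $1/n'\le C\ell/n$ if $n'\ge1$. If $n'=0$, the claimed bounds are trivial for large $C$.

It remains to bound the bias. Fix $r$, and put $D_L=\Delta_r$ and $D_{l-1}=(I-A_l)D_l$. By Proposition 1 and Assumption 1,

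$$
|\mathbb E\hat F(r)-F(r)|=|\langle\hat\omega-\omega,D_0\rangle|\le a\|E_0D_0\|. \tag{5}
$$

The chain kernels satisfy $A_l=A_lE_l=E_{l-1}A_l$. Therefore

$$
E_{l-1}D_{l-1}=E_{l-1}(I-E_l)D_l+(E_{l-1}-A_l)E_lD_l .
$$

The difference $D_l-\Delta_r$ is a sum of functions of $V_l,\dots,V_{L-1}$. By the Markov property, $E_{l-1}(I-E_l)$ annihilates each of them. Hence

$$
E_{l-1}D_{l-1}=E_{l-1}(I-E_l)\Delta_r+(E_{l-1}-A_l)E_lD_l, \tag{6}
$$

and so

$$
\|E_{l-1}D_{l-1}\|\le\gamma_l+t_l\|E_lD_l\|.
$$

Since $\|E_LD_L\|\le c$, iteration gives $\|E_0D_0\|\le\Gamma$.

Schur's test and (B2) give $\|A_l\|\le\Lambda$. Thus $t_l\le1+\Lambda$, and $\|D_0\|\le(1+\Lambda)^Lc$ even without Assumption 2.

Assumption 1 supplies the grid condition of Lemma A.1. The lemma, the median argument and (2) now prove Theorem 1.

For Corollary 1, apply Proposition 1 with target $Q_z$ and $\hat\omega=0$. Because $Z$ is a component of $X$, the law of $(S,Y)$ given $X$ is the same under $Q_z$ and $P$. The bias is therefore $-Q_zE_0D_0$. Take the $L^2(Q_z)$ norm in (6) for $l=1$ and the $L^2(P)$ norm for $l>1$. This bounds the bias by $\Gamma_z$, and Lemma A.1 and the median argument apply to $F_z$. ∎

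### A.3. Proof of Theorem 2

**Reduction to testing.** Choose $r^\circ$ with $F^\circ(r^\circ)=1-\alpha$. Suppose two priors, labeled $\pm$, each put mass at least $0.99$ on members of the model that satisfy

$$
\pm\{F(r^\circ)-(1-\alpha)\}\ge\eta .
$$

Suppose also that the two mixture laws of the data are within $1/4$ in total variation.

The event $\hat r\ge r^\circ$ forces an error of at least $\eta$ for such members under the first prior. Its complement does so under the second. One of these two events has mixture probability at least $3/8$. Hence some member of the model has error at least $\eta$ with probability at least $1/3$.

Put $\lambda=1/(8\Lambda)$ and $H=F^\circ(1-F^\circ)$, so that $dH=(1-2F^\circ)\,dF^\circ$.

**The sampling term.** Change only the outcome law, to $\tilde m_r^\circ\pm\lambda n^{-1/2}H(r)$. Both pairs lie in $\mathcal P$, and their bypass errors are zero. The Kullback–Leibler divergence between the two data laws is at most $4\lambda^2\Lambda\le1/32$. By Pinsker's inequality, the reduction applies with $\eta=\lambda\alpha(1-\alpha)n^{-1/2}$.

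**Construction for the bias term.** Put $\gamma_{L+1}=c$, and fix $l\in\{1,\dots,L+1\}$ with $\gamma_l>0$. Set

$$
a'=\lambda a,\qquad t_j'=\lambda t_j,\qquad \gamma'=\lambda\min\{\gamma_l,\ b/(t_1\cdots t_{l-1})\}.
$$

For $0\le j<l$, divide the range of $V_j$ into $K$ cells of equal $P^\circ$-probability. Divide each cell into two halves of equal probability. Give each cell an independent uniform random sign. Let $u_j$ equal that sign on one half and its negative on the other. Define

$$
\omega=\omega^\circ\pm a'u_0,\qquad k_j=k_j^\circ+t_j'u_{j-1}u_j\quad(1\le j<l),\qquad \tilde m_r=\tilde m_r^\circ+\gamma'H(r)u_{l-1},
$$

and leave the other kernels unchanged.

All densities remain positive. Each $u_j$ has mean zero, so the densities are normalized and the source marginal of each $V_j$ is unchanged. Assumptions 1 and 2 hold. We now let $K\to\infty$ with $n$ fixed.

**Separation.** The integral over $v_j$ of $u_j$ times a bounded function not involving the signs of $u_j$ is a sum of $K$ independent signs with coefficients $O(1/K)$. It is therefore $O(K^{-1/2})$ in root mean square.

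Expand $m_r=\int\tilde m_r\prod_jk_j\,dP^\circ_{V_1}\cdots dP^\circ_{V_L}$ in the $l$ perturbations of the kernels and the outcome law. Unless a term contains none or all of them, some $u_j$ with $1\le j<l$ occurs in it exactly once. Consequently, for each $r$,

$$
\big\|m_r-m_r^\circ-t_1'\cdots t_{l-1}'\gamma'H(r)u_0\big\|=o_p(1). \tag{7}
$$

Integrating against $\omega$ gives

$$
F(r^\circ)=1-\alpha\pm\alpha(1-\alpha)\,a't_1'\cdots t_{l-1}'\gamma'+o_p(1). \tag{8}
$$

**Budgets.** The budgets $a$, $t_j$ and $c$ hold by construction. Since $\Delta_r=\gamma'H(r)u_{l-1}$, the bypass errors behave as follows.

- At a link $j<l$, the error is zero by the Markov property.
- At link $l$, if $l\le L$, it is at most $\gamma'\le\gamma_l$.
- At a link $j>l$, it is at most $2\|E_lu_{l-1}\|=o_p(1)$, because $k_l=k_l^\circ$.

In particular, all bypass errors are exactly zero when $l=L+1$.

For the budget $b$, choose a finite grid, including $\pm\infty$, with $F^\circ$-increments at most $b^2/(16\Lambda)$. Consecutive functions $m_r^\circ$ then differ by at most $b/4$ in norm. At each grid point, (7) gives $\|m_r-m_r^\circ\|\le b/4+o_p(1)$. Monotonicity in $r$ yields $\sup_r\|m_r-m_r^\circ\|\le3b/4+o_p(1)$. Thus both priors put mass $1-o(1)$ on $\mathcal P$.

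**Indistinguishability.** Expand the likelihood ratio of one observation relative to the reference law.

A target observation involves no outcome perturbation. In each nonconstant term, the $u_j$ with the largest index therefore occurs exactly once. A source observation involves no perturbation of $\omega$, so the $u_j$ with the smallest index occurs exactly once. In both cases, the average of the likelihood ratio over the signs is one.

If no two observations share a cell of any $V_j$, they involve independent signs. The mixture likelihood ratio of the full sample then equals one. Under the reference law this event has probability $1-O(n^2/K)$, so both mixtures converge to the reference law in total variation.

By (8), the reduction applies with $\eta$ a constant multiple of $a\min(b,t_1\cdots t_{l-1}\gamma_l)$. Finally,

$$
\min(b,\Gamma)\le(L+1)\max_l\min(b,t_1\cdots t_{l-1}\gamma_l).
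$$

Taking the largest of the lower bounds obtained proves the theorem. ∎

### A.4. Proof of Theorem 3

For a given $K$, divide $[0,1]^d$ into dyadic *$X$-cells* of side $h_0\asymp K^{-1/d}$. Divide $[0,1]^{d+d'}$ into dyadic *$W$-cells* of side $h_1\asymp K^{-1/(d+d')}$, with $h_0\le h_1$. Each partition has of order $K$ cells.

**Part (a): the kernels.** Take $K\asymp(n')^{1/(2\sigma)}$, which is polynomially smaller than $n'$. We may assume that $n'$ exceeds a fixed constant, since otherwise the claim is trivial.

On each partition, use the piecewise polynomials of the following degrees:

- at most $\lceil\beta_2\rceil$ on the $W$-cells;
- at most $\lceil\beta_0\rceil+\lceil\beta_1\rceil+\lceil\beta_2\rceil$ on the $X$-cells.

Let $\Pi_W$ and $\Pi_X$ be the $L^2(P)$ projections onto these spaces.

For either space, let $\mathbf e$ be a Lebesgue-orthonormal basis whose elements are each supported on one cell. The matrix $G=P(\mathbf e\mathbf e^\top)$ is block diagonal, with blocks of bounded size and eigenvalues in $[\Lambda^{-2},\Lambda^2]$. Estimate it by its empirical version $\hat G$ on the spare fold of the batch.

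The entries of $\mathbf e\mathbf e^\top$ have size and variance $O(K)$. Apply Bernstein's inequality and a union bound over the $O(K)$ entries within the blocks. With probability at least $7/8$, both spaces satisfy

$$
\|\hat G-G\|\le C\sqrt{K\log n'/n'}\le(n')^{-\iota}
$$

for a fixed $\iota>0$. Condition on a spare fold for which this holds.

Define $\kappa(w,w')=\mathbf e(w)^\top\hat G^{-1}\mathbf e(w')$, with $\kappa=0$ by convention if $\hat G$ is singular. This kernel is $O(K)$ and vanishes unless its arguments share a cell. It therefore satisfies (B2) with a larger constant.

Its operator $A$ satisfies $A=A\Pi=\Pi A$, where $\Pi$ is the corresponding projection. On basis coefficients, $A$ acts as $\hat G^{-1}G$. Hence

$$
(I-A)^q=(I-\Pi)+(\Pi-A)^q,\qquad\|\Pi-A\|\le C(n')^{-\iota}.
$$

Fix an integer $q\ge1/(2\iota)$ and take $J=2q$. Use the $X$-kernel for $\kappa_1,\dots,\kappa_q$ and the $W$-kernel for the rest. Set $\hat\omega=0$ and $g_r=0$.

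**Part (a): the bias.** Put $f=(I-\Pi_W)\tilde m_r$. Proposition 1 gives

$$
\mathbb E\hat F(r)-F(r)=-\big\langle(I-\Pi_X)\omega,\ (I-\Pi_X)E_0f\big\rangle+O(1/\sqrt{n'}). \tag{9}
$$

Taylor approximation gives $\|(I-\Pi_X)\omega\|\le Ch_0^{\beta_0}$. The kernel of $\Pi_W$ is local and $O(K)$, so $\Pi_W$ is bounded in sup norm. Thus $\|f\|_\infty\le Ch_1^{\beta_2}$.

Fix an $X$-cell and a value of $s$. Since the partitions are nested in $x$, the function $\Pi_W\tilde m_r(\cdot,s)$ is a polynomial on this cell. There are therefore polynomials $p_1,p_2$ in $x$, of degrees at most $\lceil\beta_2\rceil$ and $\lceil\beta_1\rceil$, such that on the cell

$$
|f(x,s)-p_1(x)|\le Ch_0^{\beta_2},\qquad|p(s\mid x)-p_2(x)|\le Ch_0^{\beta_1}.
$$

It follows that

$$
|fp-p_1p_2|\le|f|\,|p-p_2|+|f-p_1|\,|p_2|\le C\big(h_1^{\beta_2}h_0^{\beta_1}+h_0^{\beta_2}\big).
$$

Integrating over $s$ shows that $E_0f$ is within this distance of the range of $\Pi_X$. The inner product in (9) is thus at most

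$$
Ch_0^{\beta_0}\big(h_1^{\beta_2}h_0^{\beta_1}+h_0^{\beta_2}\big)\le CK^{-\sigma}\le C/\sqrt{n'}
$$

in absolute value, uniformly in $r$. By Lemma A.1, each batch succeeds with unconditional probability at least $3/4$. The median argument proves (a).

**Part (b): construction.** Take $K\asymp n^{2/(1+2\sigma)}$, so that $n/K\to0$. Let $X$ be uniform under $P$. Suppose first that $\sigma=(\beta_0+\beta_1)/d+\beta_2/(d+d')$.

Choose nonzero smooth functions $\phi(x)$, $\psi(s)$ and $\chi(x)$, bounded by one and compactly supported in the open unit cubes. Require $\int\phi=\int\psi=0$, and $\chi=1$ on $[1/4,3/4]^d$.

On each $X$-cell, let $u_0$ be a rescaled copy of $\phi$ with an independent random sign. On each $W$-cell, let $u_1$ be a rescaled copy of $\chi\psi$ with an independent random sign. For $r\in[0,1]$, set

$$
\omega=1\pm\theta_0u_0,\qquad p(s\mid x)=1+\theta_1u_0u_1,\qquad\tilde m_r=r+\theta_2\,r(1-r)u_1,
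$$

where

$$
(\theta_0,\theta_1,\theta_2)=\lambda\,(h_0^{\beta_0},h_0^{\beta_1},h_1^{\beta_2}).
$$

For a small constant $\lambda\le1/2$, all these pairs belong to $\mathcal H$.

The function $U(x)=\int u_1^2\,ds$ does not depend on the signs, and

$$
F(1-\alpha)-(1-\alpha)=\alpha(1-\alpha)\,\theta_1\theta_2\Big(\int u_0U\pm\theta_0\int u_0^2U\Big).
$$

The second integral is bounded below by a positive constant for large $K$. The first is $O_p(K^{-1/2})=o_p(\theta_0)$, because $\beta_0/d<1/2$. The separation is therefore of order

$$
\theta:=\theta_0\theta_1\theta_2\asymp\lambda^3K^{-\sigma}.
$$

**Part (b): divergence.** Label each observation by its $X$-cell and its $W$-cell. Since $\int\phi=\int\psi=0$, the labels have the same law under all the pairs above. Condition on them.

Join two observations if they share a cell of either kind. Different connected components involve different signs, so they are independent under each mixture.

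Consider a component with $N$ observations. Let $\mathcal L_\pm$ be its mixture likelihoods relative to the unperturbed law. Each is at least $4^{-N}$. Each is also a polynomial in $(\pm\theta_0,\theta_1,\theta_2)$ whose coefficients have absolute sum at most $4^N$.

Reversing all signs of $u_0$ leaves the mixture unchanged, and so does reversing all signs of $u_1$. A monomial $\theta_0^i\theta_1^j\theta_2^k$ can therefore occur only if $i+j$ and $j+k$ are even. It contributes to $\mathcal L_+-\mathcal L_-$ only if $i$ is odd, and then all three exponents are odd. Hence

$$
|\mathcal L_+-\mathcal L_-|\le2\cdot4^N\theta .
$$

For $N=1$ the difference is zero, since a source observation has $i=0$ and a target observation has $k=0$. For $N\ge2$, the Kullback–Leibler divergence of the component is at most its chi-square divergence, which is at most $4\cdot64^N\theta^2$.

A given tree on $N$ observations is present with probability at most $(C/K)^{N-1}$, as one sees by removing leaves one at a time. By Cayley's formula, the expected number of components of size $N$ is at most

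$$
\binom{2n}{N}N^{N-2}(C/K)^{N-1}\le K(C'n/K)^N .
$$

Since $n/K\to0$, the divergence between the two mixtures is, for large $n$, at most

$$
4\theta^2K\sum_{N\ge2}(64C'n/K)^N\le C\theta^2n^2/K\le C\lambda^6 .
$$

For small $\lambda$, Pinsker's inequality and the reduction in A.3 give an error of order $K^{-\sigma}\asymp n^{-2\sigma/(1+2\sigma)}$.

If instead $\sigma=(\beta_0+\beta_2)/d$, use the *direct construction*

$$
\omega=1\pm\theta_0u_0,\qquad p(s\mid x)=1,\qquad\tilde m_r=r+\theta_2\,r(1-r)u_0,\qquad\theta_2=\lambda h_0^{\beta_2}.
$$

The separation is $\alpha(1-\alpha)\theta_0\theta_2\int u_0^2$. Reversing the signs of $u_0$ forces the exponents of $\theta_0$ and $\theta_2$ to have equal parity. The same divergence bound then holds with $\theta=\theta_0\theta_2$. This proves (b).

**Part (c).** Take $K\asymp n^{2/(1+2\sigma_0)}$. If $\beta_2\le\beta_1$, the direct construction suffices. Otherwise keep $\omega=1\pm\theta_0u_0$ and set

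$$
p(s\mid x)=1+\lambda h_0^{\beta_1}u_0(x)\psi(s),\qquad\tilde m_r=r+\lambda\,r(1-r)\psi(s).
$$

These pairs belong to $\mathcal H$ for small $\lambda$. Once $S$ is discarded, the data follow the direct construction with $\theta_2=\lambda^2h_0^{\beta_1}\int\psi^2$. The preceding bound gives (c). ∎

### A.5. Comparison with the notation of Gao et al.

Gao et al. (2025) sample the origin indicator $D$ at random, with propensity $e_D(X)\in[c_0,1-c_0]$ and inverse odds $\pi_D=(1-e_D)/e_D$. They assume $|\hat\pi_D|\le\pi_0$. Conditioning on the origin indicators and cluster memberships gives our sampling model. Within the cluster,

$$
\omega=\pi_D\,\frac{\Pr(D=1)}{\Pr(D=0)}\in[c_0^2,c_0^{-2}].
$$

Take $\hat\omega=\hat\pi_D\,n_1/n_0$, and let $N=n_0+n_1$. If $N$ is below a constant multiple of $\ell$, the comparison is trivial. Otherwise Hoeffding's inequality gives, with probability at least $1-\delta$,

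$$
n\ge c_0N/2,\qquad\Big|\frac{n_1}{n_0}-\frac{\Pr(D=1)}{\Pr(D=0)}\Big|\le C\sqrt{\ell/N}.
$$

Also, $|\hat\pi_D-\pi_D|\le(1+\pi_0)|\hat e_D-e_D|/c_0$. On this event, $\hat\omega$ is bounded and

$$
a\le C\|\hat e_D-e_D\|+C\sqrt{\ell/N}.
$$

Source and pooled $L^2$ norms are equivalent by overlap, and $\Gamma\le Cc\le C'$. Apply Theorem 1 and the bounds above with $\delta/2$ in place of $\delta$. The resulting slack is at most

$$
\epsilon+C\sqrt{\ell/N}+C\|\hat e_D-e_D\|\,\Gamma ,
$$

which is no larger, up to constants, than the slack in their Theorem 4.6.
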